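# One-Sided Modularity for Certainty Factors: A Sharp Guarantee and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman's interpretation of certainty factors rests on a modularity axiom that amounts to conditional independence. We study how far this axiom can be weakened when binary findings bear directly on one binary hypothesis. Call a rule *conservative* if, whatever else is known, its true update has the stated sign and at least the stated size. We show that if all rules are conservative, then parallel combination, after one constant correction to the prior odds, obeys the Chernoff error bounds that hold under conditional independence.

We then prove lower bounds for $n$ rules with certainty factors $\pm\Delta$ that are known to be conservative only within groups of $k$ findings. When $\Delta\to0$ and $k\Delta^2\to\infty$, the worst-case probability of misranking two cases has the exponent of $4k(n-k)/n$ independent findings if $k\le n/2$, and of all $n$ if $k\ge n/2$. When $\Delta\to1$, it has the exponent of only $k$. Examples with $\Delta<1/3$ show that the correction cannot be dropped, that checking one order of questioning is not enough, and that the guarantee fails under uncorrected sequential combination.

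## Introduction

Heckerman [1] showed that the certainty factors of MYCIN [2] can be read as transformed likelihood ratios. On this reading, the requirement that an update be unaffected by earlier evidence forces the evidence to be independent given the hypothesis and given its negation. He observed that MYCIN breaks his restrictions and performs well anyway, and he proposed studying performance under systematic violations of them.

In this paper we take up that proposal for the modularity axiom. If certainty factors must reproduce every likelihood ratio exactly, the axiom cannot be relaxed. A diagnostic system often needs less. It needs cases in which the hypothesis is true to score higher than cases in which it is false. We will see that for this purpose the equality in the axiom can be replaced by an inequality, with no loss in the Chernoff bounds.

The inequality must hold in many contexts, and an expert can examine only small ones. We therefore ask what it is worth to check contexts of limited size. For rules of equal, symmetric strength, we give constructions and guarantees whose exponents match for weak rules and for strong rules.

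## Previous Work

Heckerman and Horvitz [3] argued that modularity seldom holds, and weakened it by moving to influence diagrams. Here the combination function is retained. Recent accounts still give conditional independence as the condition for its soundness [4].

Parallel combination is the naive Bayes score. Hilden [5], Domingos and Pazzani [6], and Zhang [7] describe dependent distributions for which this score still gives the correct posterior or decision. Error bounds are known for independent findings [8], for Gaussian data with a well-conditioned covariance matrix [9], and for votes with small average correlation [10]. Our condition is instead stated entirely in terms of updates. It is a quantitative relative of Wellman's qualitative influences, which keep their sign across contexts [11].

The closest results we know are in robust testing. Huber [12] constructed least favorable pairs of distributions. Brandão, Harrow, Lee and Peres [13] allow each observation's distribution to be chosen adaptively from one convex set under the hypothesis and from another under its negation. Such bounds are informative only if the sets are disjoint. Under our condition the sets overlap when the rules are weak, since we compare the two probabilities of a finding only within the same context. An example below shows that no argument using a single order of the observations can give our result.

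Two tools have familiar sources. Passing between reweighting and conditioning is common in the study of spin systems; see Chen and Eldan [14]. The expansion over random subsets in the appendix follows Impagliazzo and Kabanets [15].

## Certainty factors and conservative rules

Let $H$ be a hypothesis and $E_1,\dots,E_n$ findings. A *case* is a vector $x\in\{0,1\}^n$, with $x_i=1$ when $E_i$ is present. Write $P(x)=p(x|H)$ and $Q(x)=p(x|{\sim}H)$. Throughout, both are strictly positive.

A *context* $e$ for $E_i$ assigns values to some, possibly none, of the other findings. Heckerman's interpretation $\Delta_1$ is

$$\Delta(H,E_i,e)=\frac{\lambda(H,E_i,e)-1}{\lambda(H,E_i,e)+1},\qquad \lambda(H,E_i,e)=\frac{P(E_i|e)}{Q(E_i|e)},$$

and similarly for ${\sim}E_i$.

The knowledge base states two certainty factors for each finding, or equivalently two numbers $\lambda_i^+>1>\lambda_i^->0$. Parallel combination returns $\tanh(W/2)$, where

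$$W(x)=\sum_i\big[x_i\ln\lambda_i^++(1-x_i)\ln\lambda_i^-\big].\tag{1}$$

The other likelihood-ratio interpretations in [1] return other increasing functions of $W$, so it suffices to study $W$.

We call the rules *conservative* if, for every $i$ and every context $e$,

$$\lambda(H,E_i,e)\ge\lambda_i^+\qquad\text{and}\qquad\lambda(H,{\sim}E_i,e)\le\lambda_i^-.\tag{2}$$

Modularity is the case of equality. It determines a single pair $(P^*,Q^*)$, the *reference model*, in which the findings are independent with probabilities

$$q_i^*=\frac{1-\lambda_i^-}{\lambda_i^+-\lambda_i^-},\qquad p_i^*=\lambda_i^+q_i^*.$$

It is useful to view (2) geometrically. Let $z_i(e)=(P(E_i|e),Q(E_i|e))$. Then (2) says that $z_i(e)$ lies in the convex set

$$K_i=\{(p,q)\in(0,1)^2:\ p\ge\lambda_i^+q,\ \ 1-p\le\lambda_i^-(1-q)\}.$$

On $K_i$, the odds ratio $p(1-q)/(q(1-p))$ is at least $\omega_i=\lambda_i^+/\lambda_i^->1$. It equals $\omega_i$ at the corner $(p_i^*,q_i^*)$.

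Finally, let $X$ and $Y$ be independent cases drawn from $P$ and $Q$ respectively. The *misranking probability* is $\Pr(W(X)\le W(Y))$.

## Overview of the results

Define

$$M(t)=\prod_i\Big[(p_i^*)^t(q_i^*)^{1-t}+(1-p_i^*)^t(1-q_i^*)^{1-t}\Big].$$

Since $W=\ln(P^*/Q^*)$, we have $\mathbb E_{Q^*}e^{tW}=M(t)$ and $\mathbb E_{P^*}e^{-tW}=M(1-t)$.

**Theorem 1.** *If the rules are conservative, there is a constant $c$, depending on the rules and on $(P,Q)$, such that for all $t\in[0,1]$*

$$\mathbb E_Q\,e^{t(W-c)}\le M(t),\qquad \mathbb E_P\,e^{-t(W-c)}\le M(1-t).\tag{3}$$

*The reference model attains equality throughout, with $c=0$.*

Markov's inequality gives three consequences.

- Deciding by the sign of $W-c$ has both error probabilities at most $\min_{0\le t\le1}M(t)$. This is Chernoff's bound for the reference model.
- For $r>1$, the quantity $e^{W-c}$ favors the false alternative by a factor $r$ or more with probability at most $1/r$. This is the standard bound for a true likelihood ratio [16].
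- The misranking probability, which does not involve $c$, satisfies

$$\Pr(W(X)\le W(Y))\le\mathbb E\,e^{(W(Y)-W(X))/2}\le M(\tfrac12)^2.\tag{4}$$

When rule $i$ has certainty factors $\pm\Delta_i$, the right side of (4) is $\prod_i(1-\Delta_i^2)$.

Now suppose every rule has certainty factors $\pm\Delta$. Call the rules *conservative to depth $k$* if (2) holds in all contexts with fewer than $k$ findings. Equivalently, every group of $k$ rules is conservative when taken by itself. Let $R(n,k,\Delta)$ be the supremum of the misranking probability over all such $(P,Q)$, and put

$$\kappa=\min(k/n,\tfrac12),\qquad n_{\rm eff}=4n\kappa(1-\kappa)=\begin{cases}4k(n-k)/n,&k\le n/2,\\ n,&k\ge n/2.\end{cases}$$

**Theorem 2.** *Let $1\le k\le n$.*

*(a) For every $\Delta\in(0,1)$,*

$$\frac14\Big(\frac{1-\Delta}{1+3\Delta}\Big)^k\le R(n,k,\Delta)\le(1-\Delta^2)^k.\tag{5}$$

*(b) There are absolute constants $C,\Delta_0>0$ such that for $0<\Delta\le\Delta_0$,*

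$$\Big|\ln\frac1{R(n,k,\Delta)}-n_{\rm eff}\Delta^2\Big|\le C\big(k\Delta^3+\ln(2+k\Delta^2)\big).\tag{6}$$

In view of (4), the ratio $\ln R/\ln(1-\Delta^2)$ measures how many independent findings the knowledge base is worth. By (5), this ratio is asymptotic to $k$ as $\Delta\to1$. Since $k\le n_{\rm eff}\le4k$, (6) shows that it is asymptotic to $n_{\rm eff}$ as $\Delta\to0$ with $k\Delta^2\to\infty$. Both statements are uniform in $n$.

## Reweighting the evidence

The expectations in (3) reweight $P$ toward absent findings and $Q$ toward present ones. We first show that such reweighting, if it is not too strong, keeps the remaining rules conservative. Write

$$\phi(p,r)=\frac{rp}{1-p+rp}$$

for the probability obtained by multiplying the odds of $p$ by $r$.

**Lemma 1.** *Suppose the rules are conservative. Let $f_j,g_j$ be positive functions on $\{0,1\}$ with*

$$\frac{f_j(0)}{f_j(1)}\ge1,\qquad\frac{g_j(1)}{g_j(0)}\ge1,\qquad\frac{f_j(0)}{f_j(1)}\cdot\frac{g_j(1)}{g_j(0)}\le\omega_j.\tag{7}$$

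*Then for each $i$, the set $K_i$ contains the point $(p_i,q_i)$ given by*

$$p_i=\frac{\mathbb E_P\big[x_i\prod_{j\ne i}f_j(x_j)\big]}{\mathbb E_P\prod_{j\ne i}f_j(x_j)},\qquad q_i=\frac{\mathbb E_Q\big[x_i\prod_{j\ne i}g_j(x_j)\big]}{\mathbb E_Q\prod_{j\ne i}g_j(x_j)}.\tag{8}$$

*Proof.* We use induction on $n$. For $n=1$ the point is $z_i(\emptyset)$.

For $n>1$, choose $j\ne i$. Multiply $P$ by $f_j(x_j)$ and $Q$ by $g_j(x_j)$, normalize, and sum out $x_j$. Call the results $P'$ and $Q'$. Computing (8) from $(P',Q')$ and the remaining factors gives the same point. So it suffices to show that the remaining rules are conservative for $(P',Q')$.

Fix $l\ne j$ and a context $e$ that mentions neither $E_l$ nor $E_j$. Let $(p,q)=z_j(e)$, and put

$$p'=\phi\big(p,f_j(1)/f_j(0)\big),\qquad q'=\phi\big(q,g_j(1)/g_j(0)\big).$$

The odds ratio of $(p,q)$ is at least $\omega_j$, so (7) gives $q\le q'\le p'\le p$. Define

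$$\alpha=\frac{p'-q'}{p-q},\qquad\alpha_1=q'-\alpha q,\qquad\alpha_0=(1-p')-\alpha(1-p).$$

These numbers are nonnegative and sum to 1. They satisfy both $p'=\alpha p+\alpha_1$ and $q'=\alpha q+\alpha_1$. Therefore

$$\begin{aligned}P'(E_l|e)&=p'P(E_l|e,E_j)+(1-p')P(E_l|e,{\sim}E_j)\\&=\alpha P(E_l|e)+\alpha_1P(E_l|e,E_j)+\alpha_0P(E_l|e,{\sim}E_j),\end{aligned}$$

and the same identity holds for $Q'$ *with the same coefficients*. The new point for $E_l$ in context $e$ is thus

$$\alpha\,z_l(e)+\alpha_1\,z_l(e,E_j)+\alpha_0\,z_l(e,{\sim}E_j),$$

which lies in $K_l$ by convexity. ∎

In other words, reweighting a finding acts like a mixture of leaving it unknown, observing it present, and observing it absent.

Next we show that the corner of $K_i$ is its least favorable point.

**Lemma 2.** *Let $s,t\ge0$ and $s+t\le1$. The function*

$$D_i(p,q)=\phi(p,\omega_i^{-s})-\phi(q,\omega_i^{t})$$

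*attains its minimum over $K_i$ at $(p_i^*,q_i^*)$.*

*Proof.* We drop the index $i$. The function $\phi(\cdot,r)$ is convex for $r\le1$ and concave for $r\ge1$, so $D$ is convex. Every point of $K$ has the form $(p^*,q^*)+a(\lambda^+,1)-b(\lambda^-,1)$ with $a,b\ge0$. It is therefore enough to check the derivatives at the corner in these two directions.

Put $u=\phi(p^*,\omega^{-s})$ and $v=\phi(q^*,\omega^t)$, so that $q^*\le v\le u\le p^*$. We use $\partial\phi/\partial p=\phi(1-\phi)/(p(1-p))$, together with $\lambda^+=p^*/q^*$ and $\lambda^-=(1-p^*)/(1-q^*)$. The derivative along $(\lambda^+,1)$ is

$$\frac1{q^*}\Big[u\,\frac{1-u}{1-p^*}-v\,\frac{1-v}{1-q^*}\Big]\ge\frac{u-v}{q^*}\ge0.$$

The derivative along $-(\lambda^-,1)$ is

$$\frac1{1-q^*}\Big[(1-v)\frac v{q^*}-(1-u)\frac u{p^*}\Big]\ge\frac{u-v}{1-q^*}\ge0.\qquad∎$$

## The guarantee for parallel combination

We now prove Theorem 1. Let

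$$U(s)=\ln\frac{\mathbb E_Pe^{-sW}}{\mathbb E_{P^*}e^{-sW}},\qquad V(t)=\ln\frac{\mathbb E_Qe^{tW}}{\mathbb E_{Q^*}e^{tW}}.$$

Up to an additive constant, $W=\sum_ix_i\ln\omega_i$. For $s,t\ge0$ with $s+t\le1$, the functions $f_j(x)=\omega_j^{-sx}$ and $g_j(x)=\omega_j^{tx}$ satisfy (7).

Take $(p_i,q_i)$ from (8). When $P$ is reweighted by $e^{-sW}$, the probability of $E_i$ becomes $\phi(p_i,\omega_i^{-s})$. When $Q$ is reweighted by $e^{tW}$, it becomes $\phi(q_i,\omega_i^t)$. Differentiating and applying the two lemmas, we get

$$U'(s)+V'(t)=-\sum_i(\ln\omega_i)\big[D_i(p_i,q_i)-D_i(p_i^*,q_i^*)\big]\le0.\tag{9}$$

Now let $s,t\in(0,1]$ be arbitrary. For $\tau\in[0,1]$ we have $(1-\tau)s+\tau t\le1$. Since $U(0)=V(0)=0$, (9) gives

$$\frac{U(s)}s+\frac{V(t)}t=\int_0^1\big[U'((1-\tau)s)+V'(\tau t)\big]\,d\tau\le0.$$

Hence $c=\sup_{0<t\le1}V(t)/t$ is finite, and $V(t)\le ct$ and $U(t)\le-ct$ for all $t\in[0,1]$. These are the two inequalities (3). ∎

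## Contexts of limited size

In this section every rule has certainty factors $\pm\Delta$. Put $\lambda=(1+\Delta)/(1-\Delta)$, and let $N(x)$ count the findings present. Then $W=(2N-n)\ln\lambda$, so cases are ranked by $N$. The sets $K_i$ are all equal to one set $K$. Let $J_b$ be the distribution under which the findings are independent, each present with probability $(1+b)/2$.

### Rules of any strength

We first prove Theorem 2(a). For a set $T$ of $k$ findings, let $N_T$ count those present. Applying (4) to $T$ gives

$$\mathbb E\,\lambda^{N_T(Y)-N_T(X)}\le(1-\Delta^2)^k.$$

By Jensen's inequality, the average of $\lambda^{N_T(Y)-N_T(X)}$ over all such $T$ is at least $\lambda^{(k/n)(N(Y)-N(X))}$. This is at least 1 whenever the cases are misranked. The upper bound in (5) follows.

For the lower bound, let $r=1/(2\lambda)$ and $b=1-2r$, and take

$$Q=J_{-b},\qquad P=(1-\eta)J_b+\eta J_{-b},\qquad\frac\eta{1-\eta}=\Big(\frac r{1-r}\Big)^k.$$

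Under $P$, each observed finding multiplies the odds of the second component by at most $(1-r)/r$. After fewer than $k$ findings, that component therefore has probability at most $r$. Thus $z_i(e)=(p,r)$, where $1-p\le2r(1-r)\le\frac12$. It follows that $p/r\ge\lambda$ and $(1-p)/(1-r)\le1/\lambda$, so the rules are conservative to depth $k$.

When $X$ comes from the second component, it has the same distribution as $Y$. The misranking probability is therefore at least $\eta/2\ge\frac14(2\lambda-1)^{-k}$. This is the lower bound in (5). ∎

### A lower bound for weak rules

For weak rules, a different example gives the exact leading exponent. Most of its cases have findings stronger than stated, and a few have findings weaker than stated. The weak cases are just rare enough that no small context can make them the likelier kind under both $H$ and ${\sim}H$.

Assume $\Delta\le1/4$, and put

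$$B=2\kappa\Delta,\qquad A=\lambda(1-B)-1.$$

Then $0<B\le\Delta\le A\le2/3$. Define

$$P=(1-\eta)J_A+\eta J_B,\qquad Q=(1-\eta)J_{-A}+\eta J_{-B},\qquad\frac\eta{1-\eta}=\Big(\frac{1-A^2}{1-B^2}\Big)^{k/2}.\tag{10}$$

**The rules are conservative to depth $k$.** Given a context with $j<k$ findings, let $\pi_1$ and $\pi_0$ be the posterior probabilities of the second component under $P$ and under $Q$. Each finding, whether present or absent, multiplies the product of the two posterior odds by $(1-B^2)/(1-A^2)$. Hence

$$\frac{\pi_1}{1-\pi_1}\cdot\frac{\pi_0}{1-\pi_0}=\Big(\frac{1-A^2}{1-B^2}\Big)^{k-j}\le1,$$

which means that $\pi_1+\pi_0\le1$. Consequently

$$z_i(e)=\pi_1\Big(\tfrac{1+B}2,\tfrac{1-A}2\Big)+\pi_0\Big(\tfrac{1+A}2,\tfrac{1-B}2\Big)+(1-\pi_1-\pi_0)\Big(\tfrac{1+A}2,\tfrac{1-A}2\Big)$$

is a convex combination. All three points lie in $K$, because

$$\frac{1+A}{1-A}\ge\frac{1+B}{1-A}\ge\frac{1+A}{1-B}=\lambda.$$

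**The misranking probability is large.** Both cases come from their second components with probability

$$\eta^2\ge\frac14\Big(\frac{1-A^2}{1-B^2}\Big)^k.$$

In that event, $N(X)+n-N(Y)$ is binomial with parameters $2n$ and $(1+B)/2$, and the cases are misranked if it is at most $n$. It equals $n-j$ with probability

$$\binom{2n}{n-j}4^{-n}\,(1-B^2)^n\Big(\frac{1-B}{1+B}\Big)^j.$$

For $0\le j\le\min(\sqrt n,1/B)$, Stirling's formula shows that this is at least an absolute constant times $(1-B^2)^n/\sqrt n$. Summing over these $j$ gives

$$R(n,k,\Delta)\ge\frac{c_0}{1+B\sqrt n}\,(1-A^2)^k(1-B^2)^{n-k}\tag{11}$$

for an absolute constant $c_0>0$.

Now $nB^2\le2k\Delta^2$ and $A=2(1-\kappa)\Delta+O(\Delta^2)$. Here and below, implied constants are absolute. Taking logarithms in (11),

$$\ln\frac1R\le4\Delta^2\big[k(1-\kappa)^2+(n-k)\kappa^2\big]+O\big(k\Delta^3+\ln(2+k\Delta^2)\big).$$

The first term equals $n_{\rm eff}\Delta^2$, both when $\kappa=k/n$ and when $\kappa=\frac12$. This proves one direction of (6). The appendix proves the other, so no distribution is worse than (10) to leading order.

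## Three further limits

In these examples the stated certainty factors are $\pm\Delta$ with $\Delta<1/3$, so that $\lambda<2$. Choose $\varepsilon>0$ so small that $u=1-(1-\varepsilon)/\lambda$ satisfies $\lambda\varepsilon\le u<\frac12$. Then $K$ contains both

$$z_{\rm low}=(u,\varepsilon)\qquad\text{and}\qquad z_{\rm high}=(1-\varepsilon,1-u).$$

### The correction cannot be dropped

Let the findings be independent given $H$ and given ${\sim}H$, with probabilities $z_{\rm low}$. The rules are conservative. Since $u<\frac12$, the combined certainty factor tends to $-1$ in probability as $n\to\infty$, even when $H$ is true. Thus the ranking can be reliable while the uncorrected sign is not.

### One order of questioning is not enough

Let the first $\lfloor\sqrt n\rfloor$ findings follow the reference model. If more than half of them are present, draw the rest independently with probabilities $z_{\rm low}$. Otherwise use $z_{\rm high}$. Then (2) holds for $E_i$ in every context that assigns exactly $E_1,\dots,E_{i-1}$.

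By the law of large numbers, $N(X)/n\to u$ and $N(Y)/n\to1-u$ in probability. So the misranking probability tends to 1, although every update made in this order has the stated sign and at least the stated size.

### Sequential combination

For symmetric rules, Heckerman's sequential combination function is multiplication of certainty factors [1, equation (57)]. Consider a tree with root $H$ and intermediate hypotheses $S_1,\dots,S_m$, in which children are generated independently given their parent. Each $S_j$ is linked to $H$ by exact certainty factors $\pm\Delta$. Give $S_1$ one finding, also with exact certainty factors $\pm\Delta$. Give every other $S_j$ a set of $\ell$ findings with probabilities $z_{\rm low}$. The rules entering each node are conservative.

Let $\ell\to\infty$ with $m$ fixed. Each $S_j$ with $j\ge2$ passes to $H$ a certainty factor tending to $-\Delta$ in probability, whatever the truth. In the limit, two cases that differ on the lone finding of $S_1$ are ranked by it. That finding is absent in $X$ and present in $Y$ with probability $(1-\Delta^2)^2/4$.

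The misranking probability is therefore at least $(1-\Delta^2)^2/4-o(1)$, however large $m$ is. If every stated certainty factor were exact, it would be at most $(1-\Delta^2)^{m-1}+o(1)$.

## Discussion

*What should an expert be asked?*

If the aim is to rank cases, it is enough to ask for the *least* change in belief that a finding would produce, whatever else were known. Provided no context reverses or cancels a finding, these numbers satisfy (2). The bound (4) can then be computed from the knowledge base alone, with no model of the dependence.

Theorem 2 gives the cost of asking only about small contexts. For fixed $k$ and $\Delta$, the worst-case error stays bounded away from zero however many rules are added. In the weak-rule regime, checking to depth $k$ is worth about $4k$ independent findings when $n$ is much larger than $k$. Depth asymptotically at least $n/2$ is necessary and sufficient for the full leading exponent.

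*Does this account for MYCIN's success?*

It supplies one mechanism by which certainty factors can work without conditional independence. We do not claim that MYCIN's rules were conservative. Theorem 1 also compares exponential moments rather than exact error probabilities, and we do not know whether the reference model maximizes the misranking probability itself. The exact exponent of $R$ for rules of intermediate strength remains open as well.

## Summary and conclusions

For binary findings bearing directly on one binary hypothesis, a one-sided form of modularity preserves the Chernoff bounds of conditional independence, after a single correction to the prior odds. For equal, symmetric rules checked only to depth $k$, the worst-case misranking exponent has been determined in two limits. The knowledge base is worth $k$ independent findings as $\Delta\to1$, and $n_{\rm eff}$ as $\Delta\to0$ with $k\Delta^2\to\infty$. For $\Delta<1/3$, examples rule out dropping the correction, checking a single order, or chaining rules without further adjustment.

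## Appendix: the matching guarantee for weak rules

We prove the remaining direction of (6). Put $\gamma=1-\lambda^{-2}=4\Delta/(1+\Delta)^2$. Given numbers $m_i\in[0,1]$, define the positive random variables

$$Z_i=\big(1-\gamma(X_i-m_i-\tfrac\Delta2)\big)\big(1+\gamma(Y_i-m_i+\tfrac\Delta2)\big).$$

**Lemma 3.** *If the rules for a set $T$ of findings have certainty factors $\pm\Delta$ and are conservative when taken by themselves, then $\mathbb E\prod_{i\in T}Z_i\le1$.*

*Proof.* For $\tau\in[0,1]$, let

$$f_i(x)=1-(1-\tau)\gamma(x-m_i-\tfrac\Delta2),\qquad g_i(x)=1+\tau\gamma(x-m_i+\tfrac\Delta2).$$

Since $f_i(0)\ge1$ and $g_i(1)\ge1$, these functions are positive and

$$\frac{f_i(0)}{f_i(1)}\cdot\frac{g_i(1)}{g_i(0)}\le\frac1{(1-(1-\tau)\gamma)(1-\tau\gamma)}\le\frac1{1-\gamma}=\lambda^2.$$

So (7) holds. By Lemma 1 applied to $T$, the points $(p_i,q_i)$ of (8) lie in $K$. By Lemma 2 with $s=t=0$, they satisfy $p_i-q_i\ge\Delta$. Thus $u_i=p_i-m_i-\Delta/2$ is at least $v_i=q_i-m_i+\Delta/2$.

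Let $\Phi(\tau)=\mathbb E_P\prod_{i\in T}f_i(x_i)$ and $\Psi(\tau)=\mathbb E_Q\prod_{i\in T}g_i(x_i)$. Then

$$\frac{\Phi'}\Phi=\sum_{i\in T}\frac{\gamma u_i}{1-(1-\tau)\gamma u_i}\ge\sum_{i\in T}\gamma u_i\ge\sum_{i\in T}\gamma v_i\ge\sum_{i\in T}\frac{\gamma v_i}{1+\tau\gamma v_i}=\frac{\Psi'}\Psi.$$

Integrate over $[0,1]$ and use $\Phi(1)=\Psi(0)=1$. This gives $\Phi(0)\Psi(1)\le1$, which is the claim. ∎

Now suppose the rules are conservative to depth $k$, and that $\Delta$ is below a small absolute constant.

**From small sets to all findings.** We have $Z_i\le L=(1+2\gamma)^2$. Put $\rho=\kappa/L$ and expand

$$\prod_{i=1}^n(1-\rho+\rho Z_i)=\sum_T\rho^{|T|}(1-\rho)^{n-|T|}\prod_{i\in T}Z_i.\tag{12}$$

Fix $X$ and $Y$. After normalization, the terms on the right give the distribution of a random set that contains each $i$ independently, with probability

$$\frac{\rho Z_i}{1-\rho+\rho Z_i}\le\rho L\le\frac kn.$$

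A binomial variable with integer mean $k$ is at most $k$ with probability at least $\frac12$ [17]. So the terms with $|T|\le k$ make up at least half of (12). Applying Lemma 3 to those terms gives, for every choice of the $m_i$,

$$\mathbb E\prod_{i=1}^n\big(1+\rho(Z_i-1)\big)\le2.\tag{13}$$

**One threshold.** Fix $r\in\{0,\dots,n\}$. The event $N(X)\le r\le N(Y)$ has probability

$$\delta_r=P(N\le r)\,Q(N\ge r)>0.$$

Write $\mathbb E_r$ for expectation given this event, under which $X$ and $Y$ remain independent. Choose

$$m_i=\tfrac12\mathbb E_r(X_i+Y_i),\qquad d_i=\mathbb E_r(Y_i-X_i).$$

Note that $\sum_id_i\ge0$. By (13) and Jensen's inequality,

$$\ln\frac2{\delta_r}\ge\sum_i\mathbb E_r\ln\big(1+\rho(Z_i-1)\big).\tag{14}$$

Independence gives $\mathbb E_rZ_i=(1+\gamma(d_i+\Delta)/2)^2$, so

$$\mathbb E_r(Z_i-1)=\gamma(d_i+\Delta)+\tfrac14\gamma^2d_i^2+O(\Delta^3).$$

It also gives $\mathbb E_r(Y_i-X_i)^2=2m_i(1-m_i)+d_i^2/2$. Since $Z_i-1=\gamma(Y_i-X_i)+O(\Delta^2)$, we obtain

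$$\mathbb E_r(Z_i-1)^2\le\tfrac12\gamma^2(1+d_i^2)+O(\Delta^3).$$

Insert these estimates in (14), using $\ln(1+y)=y-y^2/2+O(|y|^3)$. The terms linear in the $d_i$ have nonnegative sum. Each $d_i^2$ has the nonnegative coefficient $\gamma^2(\rho-\rho^2)/4$. Dropping both kinds of term leaves

$$\ln\frac2{\delta_r}\ge n\big(\rho\gamma\Delta-\tfrac14\rho^2\gamma^2\big)-O(n\rho\Delta^3)\ge n_{\rm eff}\Delta^2-O(k\Delta^3).$$

The last step uses $\gamma=4\Delta(1+O(\Delta))$, $\rho=\kappa(1+O(\Delta))$ and $n\kappa\le k$. Hence, for an absolute constant $C_1>0$, every $\delta_r$ is at most

$$\delta=2\exp\big(-n_{\rm eff}\Delta^2+C_1k\Delta^3\big).$$

**All thresholds.** Let $h(r)=Q(N\ge r)$. Then $P(N\le r)\le\min(1,\delta/h(r))$, and $\Pr(h(N(Y))\le y)\le y$ for every $y\in[0,1]$. If $\delta<1$, it follows that

$$\Pr(N(X)\le N(Y))\le\int_0^1\min(1,\delta/y)\,dy=\delta\Big(1+\ln\frac1\delta\Big)\le\delta\,(1+4k\Delta^2).$$

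If $\delta\ge1$, the final bound is trivial. Therefore

$$\ln\frac1R\ge n_{\rm eff}\Delta^2-C_1k\Delta^3-\ln(2+8k\Delta^2),$$

which completes the proof of Theorem 2(b). ∎
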